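\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\nvecs}{\mathbf n^-, \mathbf n^0, \mathbf n^+}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On a short derivation of the covariance function\\of Bayesian Additive Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) models an unknown function as a sum of random decision trees. With infinitely many trees, the prior is a Gaussian process. Petrillo (2024) found its exact covariance function by working out the probability that two points share a leaf. I prove the same theorem, in full generality, without that probability. If subtrees are extended by zero outside their regions, a tree that splits is itself a sum of two independent trees, and the theorem follows from the additivity of covariance. I also reduce the derivation of Petrillo's closed form for two tree levels, on which the numerical use of the kernel rests, from several pages to one telescoping sum.
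\end{abstract}

\section{Introduction}

\paragraph{BART}

The BART prior of \citet{chipman2010} is the law of a sum of $m$ independent random step functions, each generated by the tree process of \citet{chipman1998}. Its correlation function is the same for all $m$, and is the kernel of the Gaussian process (GP) obtained as $m\to\infty$.

\paragraph{The BART kernel}

\citet[\S5.2]{linero2017} identified this correlation with the probability that two points fall in the same leaf, and obtained a Laplace kernel for a simplified prior; \citet{balog2016} have a similar result for Mondrian partitions. The main theorem of \citet[th.~1]{petrillo2024} is an exact recursion for the unmodified prior. A companion result \citep[th.~9]{petrillo2024} sums two levels of the recursion in closed form.

Later work also goes through the same-leaf probability. \citet{boyne2025} examine it for a pair of points $0$ and $x$ in order to assess the Laplace approximation. \citet[props.~3.1--3.2]{mccartan2026} express it as a series for symmetric trees with i.i.d.\ decision rules. In that model a rule does not restrict the rules below it, as it does in BART. I know of no proof of the two exact results other than the original ones.

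\paragraph{Probabilities vs.\ covariances}

The original proof of the recursion \citep[\S A.1]{petrillo2024} has three stages. It reduces the forest to one tree by additivity of covariance. It converts the covariance of that tree into a probability of non-separation. It then expands this probability over the events that the node splits, that an axis is chosen, that a cutpoint is chosen, that the cut does not separate the points, and that no descendant does, and assembles the six resulting equations.

I observe that the tool of the first stage suffices for the whole proof, because the two halves of a tree are independent summands just as the trees of a forest are. The second stage disappears, and the third is replaced by a single linear identity.

Like the original, my proof decomposes a tree at its root. That device is standard for priors on trees: see \citet{willems1995}, \citet{wong2010}, and especially \citet{hutter2009}, who computes expectations for random densities by mixing a leaf term with terms from the two subtrees. The block-diagonal form of the kernel of a fixed tree is also well known \citep[e.g.,][]{fitzsimons2018}.

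\paragraph{Summary of the results}

Section~\ref{sec:theory} states the recursion and Section~\ref{sec:comp} the two-level formula. Both statements are Petrillo's, and I mostly keep their notation. My contribution is the pair of proofs in Appendix~\ref{sec:proofs}, which use no result from the literature on trees.

\section{Theory}
\label{sec:theory}

Section~\ref{sec:prior} defines the model, and Section~\ref{sec:corr} gives its correlation function.

\subsection{The BART prior}
\label{sec:prior}

\paragraph{Boxes and cuts}

Each axis $i\in\{1,\ldots,p\}$ has a finite set of cutpoints and a weight $w_i>0$; axes of weight zero are never used, so I discard them. A \emph{box} is a set $B=\{\mathbf x\in\mathbb R^p: a_i<x_i\le b_i \text{ for all } i\}$, where $a_i<b_i$ are cutpoints or infinite. The cutpoints strictly between $a_i$ and $b_i$ are \emph{available} in $B$. I denote their number by $n_i$, and set
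\[
    \mathbf n=(n_1,\ldots,n_p), \qquad W(\mathbf n)=\sum_{i:\,n_i\ne0}w_i.
\]
A cut at an available cutpoint $s$ of axis $i$ divides $B$ into two boxes, the \emph{children} $B\cap\{x_i\le s\}$ and $B\cap\{x_i>s\}$.

\paragraph{Prior over one tree}

Fix probabilities $P_0,P_1,\ldots\in[0,1]$. BART takes $P_d=\alpha/(1+d)^\beta$, but any sequence will do. A node with box $B$ at depth $d$ is a leaf if $\mathbf n=\mathbf 0$. Otherwise it is a leaf with probability $1-P_d$, and with probability $P_d$ it splits: an axis with $n_i\ne0$ is drawn with probability $w_i/W(\mathbf n)$, one of its $n_i$ available cutpoints is drawn uniformly, and the two children grow independently from depth $d+1$. Every cut uses up a cutpoint, so the process ends. The leaves receive independent $\mathcal N(\mu_\mu,\sigma_\mu^2)$ values, with $\sigma_\mu>0$, and these define a step function on $B$.

\paragraph{Sum of trees}

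The regression function $f$ is the sum of $m$ independent such step functions, each grown from the box $\mathbb R^p$ at depth~0.

\subsection{The exact correlation function}
\label{sec:corr}

Given $\mathbf x,\mathbf x'\in B$, an available cutpoint $s$ of axis $i$ is \emph{below} the two points if $s<\min(x_i,x_i')$, \emph{above} them if $s\ge\max(x_i,x_i')$, and \emph{between} them otherwise. Let $n_i^-$, $n_i^+$ and $n_i^0$ be the respective counts, so that $\mathbf n=\mathbf n^-+\mathbf n^0+\mathbf n^+$. A subscript such as $n_i^-=j$ means that this one count is replaced by $j$.

\begin{theorem}[{\citealp[th.~1]{petrillo2024}}]
\label{th:corr}
Define $k_d(\nvecs)=1$ if $\mathbf n=\mathbf 0$, which includes the case $p=0$, and otherwise
\begin{multline}
    k_d(\nvecs)=1-P_d\Bigg[1-\frac1{W(\mathbf n)}\sum_{i:\,n_i\ne0}\frac{w_i}{n_i}\Bigg(
    \sum_{j=0}^{n_i^--1}k_{d+1}(\mathbf n^-_{n_i^-=j},\mathbf n^0,\mathbf n^+)\\
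    +\sum_{j=0}^{n_i^+-1}k_{d+1}(\mathbf n^-,\mathbf n^0,\mathbf n^+_{n_i^+=j})
    \Bigg)\Bigg]. \label{eq:corr}
\end{multline}
Then a subtree with box $B$ at depth $d$ has correlation $k_d(\nvecs)$ between $\mathbf x,\mathbf x'\in B$. For every $m$, with the counts taken on the whole grid,
\[
    \operatorname{Corr}[f(\mathbf x),f(\mathbf x')]=k_0(\nvecs).
\]
\end{theorem}

\begin{proof}
In Appendix~\ref{sec:corrproof}.
\end{proof}

The GP limit follows as in \citet[\S4]{petrillo2024}. The grid has finitely many cells, so the multivariate central limit theorem applies to $(f-m\mu_\mu)/(\sigma_\mu\sqrt m)$ and gives a centered GP with kernel $k_0$.

\section{Computation of the correlation function}
\label{sec:comp}

The kernel that Petrillo uses for regression is assembled from blocks of two recursion levels, each evaluated in $O(p)$ operations. This section states the formula for one block.

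\begin{definition}[{\citealp[def.~1]{petrillo2024}}]
Fix a depth $D$ and $\gamma\in[0,1]$, and let $\kappa=1-(1-\gamma)P_D$. At $d=D$, the \emph{truncated function} $k_d^D$ equals $1$ if $\mathbf n^0=\mathbf 0$ and $\kappa$ otherwise. For $d<D$, it is obtained from $k_{d+1}^D$ by the rule of Theorem~\ref{th:corr}.
\end{definition}

I write $\{a\mid E\}$ for the quantity that is $E$ when $a>0$ and $0$ when $a=0$. The only property of the digamma function $\psi$ that I need is $\psi(t+1)-\psi(t)=1/t$ for $t>0$.

\begin{theorem}[{\citealp[th.~9]{petrillo2024}}]
\label{th:two}
Let $D\ge2$. If $\mathbf n^0=\mathbf 0$, then $k_{D-2}^D=1$. Otherwise
\begin{equation}
    k_{D-2}^D=1-P_{D-2}\Bigg[1-\frac1W\Bigg((1-P_{D-1})S
    +P_{D-1}\kappa\sum_{i:\,n_i\ne0}\frac{w_i}{n_i}(R_i^-+R_i^+)\Bigg)\Bigg],
    \label{eq:two}
\end{equation}
where $W=W(\mathbf n)$, $W_i^\pm=W(\mathbf n_{n_i^\pm=0})$, and
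\begin{align}
    S&=\sum_{i:\,n_i\ne0}w_i\left(1-\frac{n_i^0}{n_i}\right), \notag\\
    R_i^\pm&=\left(S+w_i\frac{n_i^0}{n_i}\right)\left(\frac1{W_i^\pm}+\frac{n_i^\pm-1}W\right)
    +\frac{w_i}{W_i^\pm}\left(\left\{n_i^0+n_i^\mp\,\middle|\,\frac{n_i^\mp}{n_i^0+n_i^\mp}\right\}-1\right) \notag\\
    &\qquad-\frac{w_in_i^0}W\big(\psi(n_i)-\psi(1+n_i^0+n_i^\mp)\big). \label{eq:R}
\end{align}
\end{theorem}

\begin{proof}
In Appendix~\ref{sec:twoproof}.
\end{proof}

Writing out $R_i^-+R_i^+$ gives Petrillo's expression term by term. The original derivation \citep[\S A.5]{petrillo2024} substitutes the recursion into itself and rewrites the nested sums more than a dozen times, carrying along the exceptions for empty sums and exhausted axes. I keep from it the idea of setting one term aside and summing the rest with $\psi$. The saving comes from using linearity first, and then indexing the remaining sum by the number of cutpoints left on the axis. In that variable it telescopes.

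\section{Conclusions}

\paragraph{Results}

Additivity of covariance explains both why the BART correlation function does not depend on the number of trees and why it obeys Equation~\ref{eq:corr}. The two-level formula then needs only one elementary sum. Both proofs cover arbitrary grids, weights and splitting probabilities, including points with tied coordinates and axes that run out of cutpoints.

\paragraph{Scope}

The formulas, and hence the cost of evaluating them, are unchanged. I have not revisited the qualitative properties, approximation bounds or experiments of \citet{petrillo2024}, none of which is needed here.

\begin{thebibliography}{99}

\bibitem[Balog et~al.(2016)]{balog2016}
Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D.~M., and Teh, Y.~W. (2016).
The Mondrian kernel. \emph{Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Boyne et~al.(2025)]{boyne2025}
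Boyne, T., Folch, J.~P., Lee, R.~M., Shafei, B., and Misener, R. (2025).
BARK: A fully Bayesian tree kernel for black-box optimization. \emph{International Conference on Machine Learning}. arXiv:2503.05574.

\bibitem[Chipman et~al.(1998)]{chipman1998}
Chipman, H.~A., George, E.~I., and McCulloch, R.~E. (1998).
Bayesian CART model search. \emph{Journal of the American Statistical Association} 93, 935--948.

\bibitem[Chipman et~al.(2010)]{chipman2010}
Chipman, H.~A., George, E.~I., and McCulloch, R.~E. (2010).
BART: Bayesian additive regression trees. \emph{The Annals of Applied Statistics} 4, 266--298.

\bibitem[Fitzsimons et~al.(2018)]{fitzsimons2018}
Fitzsimons, J., Al~Ali, A., Osborne, M., and Roberts, S. (2018).
A general framework for fair regression. arXiv:1810.05041.

\bibitem[Hutter(2009)]{hutter2009}
Hutter, M. (2009).
Exact non-parametric Bayesian inference on infinite trees. arXiv:0903.5342.

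\bibitem[Linero(2017)]{linero2017}
Linero, A.~R. (2017).
A review of tree-based Bayesian methods. \emph{Communications for Statistical Applications and Methods} 24, 543--559.

\bibitem[McCartan and Huang(2026)]{mccartan2026}
McCartan, C. and Huang, M. (2026).
Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

\bibitem[Petrillo(2024)]{petrillo2024}
Petrillo, G. (2024).
On the Gaussian process limit of Bayesian Additive Regression Trees. arXiv:2410.20289.

\bibitem[Willems et~al.(1995)]{willems1995}
Willems, F.~M.~J., Shtarkov, Y.~M., and Tjalkens, T.~J. (1995).
The context-tree weighting method: Basic properties. \emph{IEEE Transactions on Information Theory} 41, 653--664.

\bibitem[Wong and Ma(2010)]{wong2010}
Wong, W.~H. and Ma, L. (2010).
Optional P\'olya tree and Bayesian inference. \emph{The Annals of Statistics} 38, 1433--1459.

\end{thebibliography}

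\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:corr}}
\label{sec:corrproof}

Shifting and rescaling do not affect correlations, so let the leaves have mean~0 and variance~1. Extend the function of a subtree with box $B$ at depth $d$ \emph{by zero outside $B$}, and call its covariance function $K_{B,d}$. This process is centered, and has variance~1 on $B$.

Covariances of centered processes add over independent sums and average over mixtures. Thus $f$ has covariance $mK_{\mathbb R^p,0}$ and correlation $K_{\mathbb R^p,0}$. Likewise, given the decision at its root, a subtree is either one leaf or the sum of the independent subtrees of its two children. So, on $B\times B$, I have $K_{B,d}=1$ if $\mathbf n=\mathbf 0$, and otherwise
\begin{equation}
    K_{B,d}=1-P_d+\frac{P_d}{W(\mathbf n)}\sum_{i:\,n_i\ne0}\frac{w_i}{n_i}\sum_C K_{C,d+1},
    \label{eq:box}
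\end{equation}
where $C$ runs over the $2n_i$ possible children of $B$ along axis $i$.

At $(\mathbf x,\mathbf x')$, only the children containing both points contribute. These arise by moving the lower face of $B$ to a cutpoint below the points, or the upper face to a cutpoint above them. This lowers $n_i^-$ or $n_i^+$ to each smaller nonnegative value exactly once, and changes no other count. Hence Equation~\ref{eq:box} is the recursion in Equation~\ref{eq:corr}, and $K_{B,d}(\mathbf x,\mathbf x')=k_d(\nvecs)$ for all $d$ by induction on $\sum_i n_i$. \qed

\subsection{Proof of Theorem~\ref{th:two}}
\label{sec:twoproof}

For $\mathbf n\ne\mathbf 0$, write the recursion as $k_d^D=1-P_d+P_d\,Qk_{d+1}^D$, where $Q$ is the linear operator given by the weighted sums in Equation~\ref{eq:corr}. It never changes $\mathbf n^0$, and counting its terms gives $Q1=S/W$. If $\mathbf n^0=\mathbf 0$, then $Q1=1$, so the value~1 propagates from depth $D$ to depth $D-2$. Otherwise the case $\mathbf n=\mathbf 0$ is never reached, and by linearity
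\[
    k_{D-2}^D=1-P_{D-2}+P_{D-2}\big[(1-P_{D-1})\,S/W+P_{D-1}\kappa\,Q(S/W)\big].
\]
This is Equation~\ref{eq:two}, provided the inner sums of $Q(S/W)$ are the $R_i^\pm$.

Fix a sign and an axis with $n_i\ne0$, and put $a=n_i^0+n_i^\mp$ and $A=S+w_in_i^0/n_i$. Let $h(t)$ be the value that $S/W$ takes when $n_i^\pm$ is changed so that axis $i$ has $t\ge a$ cutpoints in all. The inner sum is then $\sum_{t=a}^{n_i-1}h(t)$. The other axes contribute $A-w_i$ to the numerator, and the denominator changes only if $t=0$. Therefore
\[
    h(a)=\frac{A-w_i+w_i\{a\mid n_i^\mp/a\}}{W_i^\pm},
    \qquad
    h(t)=\frac{A-w_in_i^0/t}W\quad(t\ge1).
\]
The second formula says that $h(t)=H(t+1)-H(t)$, with $H(t)=(At-w_in_i^0\psi(t))/W$. So the sum telescopes:
\[
    \sum_{t=a}^{n_i-1}h(t)=h(a)+H(n_i)-H(a+1).
\]
This holds for an empty sum too, since then $a=n_i\ge1$ and the right side is $h(a)-h(a)$. As $n_i-a=n_i^\pm$, the right side is the $R_i^\pm$ of Equation~\ref{eq:R}. \qed

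\end{document}
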